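\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cK}{\bm{\mathcal{K}}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}

\title{Lower Bounds on the Size of Exact Conic Programs\\ for Predicting Multivalued Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

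\begin{abstract}
The optimal prediction of a function whose $N$ components are nonnegative, sum to one, and lie uniformly close to given subspaces is known to reduce to a convex program over measures. This article asks how large a finite conic program must be to replace it exactly, in the sense of describing the worst-case errors of all affine predictors, or just of returning the largest value compatible with the data. The components are taken within $\eps$ of affine functions on the unit ball of $\bR^D$, where $0<\eps\le 1/(320N^3)$, and the points obey a geometric condition that can be met with $N+D-1$ samples. For each fixed $D\ge2$, the smallest second-order cone program then has size $2^{\Theta(N)}$. For each fixed $D\ge4$, every semidefinite program has size at least $\exp(N^{1/2-1/(D-1)-o(1)})$. In contrast, the worst-case errors have a description of polynomial size if $D=1$, or if either nonnegativity or summation to one is dropped. The proofs also show that the matrix cube problem for $4\times4$ matrices has no exact semidefinite description of polynomial size.
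\end{abstract}

\section{Introduction}

Let $\cX$ be the closed Euclidean unit ball of $\bR^D$, let $V$ be the space of affine functions on $\cX$, and let $\eps>0$. An unknown function $\vf$, whose components may be the likelihoods of $N$ classes, is assumed to lie in the model set
\begin{equation}\label{Model}
\cK:=\big\{\vf\in C(\cX)^N:\ f_n\ge0 \text{ and } {\rm dist}_{C(\cX)}(f_n,V)\le\eps \text{ for all } n,\quad f_1+\cdots+f_N=1\big\}.
\end{equation}
Given distinct points $x^{(0)},\ldots,x^{(M)}\in\cX$, the task is to predict $\vf(x^{(0)})$ from the data $y=\Lambda\vf\in\bR^{M\times N}$ with rows $\vf(x^{(1)}),\ldots,\vf(x^{(M)})$. When the error is measured in $\ell_\infty$, each component can be predicted separately, so only $f_N(x^{(0)})$ is considered below. Foucart \cite[Theorem 2]{Fou24} obtains a worst-case optimal predictor $y\mapsto\langle c,y\rangle+d$ by minimizing $e$ over
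$$
\cF:=\big\{(c,d,e):\ |f_N(x^{(0)})-\langle c,\Lambda\vf\rangle-d|\le e\ \text{ for all }\vf\in\cK\big\}.
$$
He describes this set with measures as auxiliary variables, and then approximates the resulting program by a semidefinite hierarchy. His companion result for Hilbert spaces, which omits nonnegativity, ends better: it gives a finite second-order cone program of polynomial size \cite[Theorem 1 and Subsection 4.1]{Fou24}. The question studied here is how far the result for continuous functions can be improved in this direction.

Two definitions make the question precise. A \emph{lift of size $k$} of a convex set is a representation of it as $\pi(\{w:L(w)\succeq0\})$, where $\pi$ and $L$ are affine maps on a finite-dimensional space and $L(w)$ is a symmetric matrix of order $k$. The lift is \emph{second-order} if $L$ is block diagonal with blocks of order at most two. This covers all second-order cone descriptions, up to a factor two in size. Next, an \emph{exact program of size $k$} consists of such an $L$ and of a function $\ell(w,y)$, affine in each argument, for which
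\begin{equation}\label{Exact}
\inf\{\ell(w,y):L(w)\succeq0\}={\rm top}(y):=\sup\{f_N(x^{(0)}):\vf\in\cK,\ \Lambda\vf=y\}
\qquad\text{for all }y\in\Lambda(\cK).
\end{equation}
Nothing is required for inconsistent data, and $L$ and $\ell$ may depend in any way on $\eps$ and on the points. Every lift of $\cF$ yields an exact program of the same size and type (Proposition \ref{PropUpper}). Upper bounds are therefore stated for lifts of $\cF$, and lower bounds for exact programs.

The lower bounds hold under the following assumption, which can be met with $M=N+D-1$.
\begin{quote}
(H) One has $N\ge4$ and $0<\eps\le1/(320N^3)$. All the points have norm at most $1/2$. The point $x^{(0)}$ and at least $N-2$ of the sample points lie in the interior of the convex hull of $x^{(1)},\ldots,x^{(M)}$.
\end{quote}
The first theorem shows that a finite second-order cone program exists. For fixed $D$ and $M\le2^N$, it also determines the least size of such a program up to the constant in the exponent.

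\begin{thm}\label{ThmSOC}
The set $\cF$ has a second-order lift of size $O(D2^N+MN)$. If $D\ge2$ and (H) holds, then every exact second-order program has size at least
$$
\frac{(3/2)^N}{11N^2}-4DN.
$$
If instead $D=1$, or if nonnegativity or summation to one is removed from \eqref{Model}, then $\cF$ has a second-order lift of size $O(DN+MN)$.
\end{thm}

The second theorem shows that semidefinite blocks of arbitrary order do not restore a polynomial size.

\begin{thm}\label{ThmSDP}
For each $D\ge4$, there are constants $c_D,N_D>0$ such that, if $N\ge N_D$ and (H) holds, then every exact program has size at least
$$
\exp\bigg(c_D\Big(\frac{N}{\log^2N}\Big)^{\frac12-\frac1{D-1}}\bigg).
$$
\end{thm}

Both theorems concern exact descriptions. They do not rule out small approximate programs, nor shortcuts that find one minimizer of $e$, for instance through symmetry. In fact, for fixed $D$, the $2^N$ constraints behind the upper bound can be checked in polynomial time (Subsection \ref{SubFinite}).

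Earlier results on this question in Optimal Recovery are upper bounds. For one component without sign constraint, the program is an $\ell_1$-minimization \cite{DFPW}. For univariate polynomials, a bound on the approximant leads to an exact semidefinite program, while a bound on the function leads to a hierarchy \cite{Fou21}. Lower bounds are known elsewhere and are of two kinds. Some convex semialgebraic sets have no lift at all \cite{Sch,Faw21}, which is not the case here. Some combinatorial polytopes have only large lifts, as proved in \cite{FP} for bounded blocks and in \cite{LRS} in general, with exponential bounds obtained recently in \cite{OAI,KL,BI}. Those results would bear on the present problem if $D$ grew with $N$, since Schur complements then encode arbitrary quadratic functions on the Boolean cube. That encoding is unavailable in fixed dimension. Its replacement here is a packing of small caps on the sphere, placed near a point where the lift is smooth. The use of a smooth point is due to Scheiderer \cite{Sch}, and is followed in the form given by Fawzi \cite{Faw21}. The packing also gives what seems to be the first superpolynomial lower bound for the matrix cube problem of Ben-Tal and Nemirovski \cite{BN} with matrices of fixed order (Corollary \ref{CorCube}).

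The article is organized as follows. Section \ref{SecPrel} recalls some facts on lifts and proves the upper bounds. Section \ref{SecMain} proves the lower bounds for an abstract cone of affine functions. Section \ref{SecInst} transfers them to the prediction problem and to the matrix cube. Section \ref{SecEnd} lists what remains open, and the appendix proves a smoothing lemma for matrix-valued functions.

\paragraph{Notation.}
The set $\{1,\ldots,N\}$ is written $[1:N]$, the canonical basis vectors are $e_1,e_2,\ldots$, and $a^\pm:=\max\{\pm a,0\}$. The symbol $|\cdot|$ stands for the Euclidean norm of a vector or the cardinality of a set. For matrices, $\|\cdot\|$ is the operator norm, while $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product. For a sign vector $\sigma$, one sets $\sigma^S:=\prod_{j\in S}\sigma_j$. Averages over sign vectors are uniform.

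\section{Preliminary Considerations}\label{SecPrel}

\subsection{Brief overview of lifts}

Affine equations can be eliminated from a lift, so affine images and preimages cost nothing. Sizes add under intersection. An affine function $a+\langle v,x\rangle$ is nonnegative on $\cX$ exactly when $|v|\le a$. This means that there are $\tau_0=0,\tau_1,\ldots,\tau_D=a$ with $\tau_i\ge(\tau_{i-1}^2+v_i^2)^{1/2}$, so such a constraint has a second-order lift of size $2D$. Duality is used in the following standard form, which underlies the factorization theorem of \cite{GPT}.

\begin{lem}\label{LemDual}
Suppose that a nonempty set $\cS$ has a lift of size $k$. Then it has a lift $(\pi,L)$ of size at most $k+1$ such that an affine function $\varphi$ is nonnegative on $\cS$ if and only if $\varphi\circ\pi=\langle L(\cdot),B\rangle$ for some $B\succeq0$ with the block structure of $L$. In particular, the set of these functions $\varphi$ has a lift of size at most $k+1$. Both lifts are second-order if the original one is.
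\end{lem}

\begin{proof}
Restrict $w$ to the affine hull of $\{w:L(w)\succeq0\}$ and pick $w_0$ in the relative interior of this set. The kernel of $L(w_0)$ lies in the kernel of every $L(w)$. After compressing each block to its range at $w_0$, one may thus assume that $L(w_0)\succ0$. Semidefinite duality then writes every nonnegative $\varphi\circ\pi$ as $\langle L(\cdot),B\rangle$ plus a nonnegative constant. The constant is absorbed by appending to $L$ a block equal to $1$. The converse is clear.
\end{proof}

Two facts from real algebraic geometry are also needed (see \cite{BCR}). A set-valued map with semialgebraic graph and nonempty values has a semialgebraic selection. A semialgebraic function on a sphere is real analytic on a dense open subset.

\subsection{A finite description of the model}\label{SubFinite}

\begin{lem}\label{LemFinite}
Let finitely many distinct points $x^{(m)}\in\cX$ and probability vectors $y^{(m)}\in\bR^N$ be given. There is $\vf\in\cK$ with $\vf(x^{(m)})=y^{(m)}$ for all $m$ if and only if there is $\vg\in V^N$ such that
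\begin{gather}
\label{Band}
g_n(x^{(m)})\le y^{(m)}_n\le g_n(x^{(m)})+2\eps\qquad\text{for all }m,n,\\
\label{Global}
g_n\ge-2\eps\ \text{ for all }n,\qquad\sum_n(g_n+2\eps)\ge1,\qquad\sum_ng_n^+\le1\qquad\text{on }\cX.
\end{gather}
\end{lem}

\begin{proof}
If $\vf\in\cK$, subtracting $\eps$ from a best approximant to $f_n$ gives $g_n\in V$ with $g_n^+\le f_n\le g_n+2\eps$. This implies \eqref{Band} and \eqref{Global}.

Conversely, choose continuous functions $h_n$ with $h_n(x^{(m)})=y_n^{(m)}$. For $n=1,\ldots,N$ in turn, set $r_n:=1-\sum_{i<n}f_i$ and define $f_n$ pointwise as the number nearest to $h_n$ in
$$
\big[g_n^+,\,g_n+2\eps\big]\cap\Big[r_n-\sum_{i>n}(g_i+2\eps),\ r_n-\sum_{i>n}g_i^+\Big].
$$
By \eqref{Global} and induction, $\sum_{i\ge n}g_i^+\le r_n\le\sum_{i\ge n}(g_i+2\eps)$. The intersection is therefore a nonempty interval with continuous endpoints, and $f_n$ is continuous. The last step gives $f_N=r_N$, so $\vf\in\cK$. At the points $x^{(m)}$, the value of $h_n$ already lies in the interval and is left unchanged.
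\end{proof}

\begin{prop}\label{PropUpper}
The upper bounds in Theorem \ref{ThmSOC} hold. Moreover, for the model \eqref{Model}, any lift of $\cF$ becomes an exact program with the objective $\langle c,y\rangle+d+e$.
\end{prop}

\begin{proof}
Let $\cG:=\{(f_N(x^{(0)}),\Lambda\vf):\vf\in\cK\}$. The last condition in \eqref{Global} says that $1-\sum_{n\in S}g_n\ge0$ on $\cX$ for each $S\subseteq[1:N]$. Lemma \ref{LemFinite} thus gives a second-order lift of $\cG$ of size $O(D2^N+MN)$. A triple $(c,d,e)$ lies in $\cF$ when both functions $(t,y)\mapsto e\pm(\langle c,y\rangle+d-t)$ are nonnegative on $\cG$. Lemma \ref{LemDual} now gives the lift of $\cF$.

If $D=1$, the convex function $\sum_ng_n^+$ only needs to be bounded at $x=\pm1$, which takes $O(N)$ linear inequalities. Without nonnegativity, the proof of Lemma \ref{LemFinite} applies with $g_n$ in place of $g_n^+$, and \eqref{Global} becomes $\sum_ng_n\le1\le\sum_n(g_n+2\eps)$. Without summation to one, it becomes $g_n\ge-2\eps$. In these three cases the size is $O(DN+MN)$.

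Finally, for the model \eqref{Model}, the conditions \eqref{Global} force $-2\eps\le g_n\le1$, so $\cG$ is compact and convex. The function ${\rm top}$ is then concave and upper semicontinuous, hence equal to the infimum of its affine majorants. These majorants are the functions $\langle c,y\rangle+d+e$ with $(c,d,e)\in\cF$, because $e$ can be taken large while $d+e$ is kept fixed.
\end{proof}

For a given $\vg$, the only sets $S$ that matter are the sets $\{n:g_n(x)>0\}$, $x\in\cX$. For fixed $D$, there are $O(N^D)$ of them, and they can be read off the arrangement of the hyperplanes $\{g_n=0\}$. This is why the constraints can be checked in polynomial time.

\section{Lower Bounds for a Cone of Affine Functions}\label{SecMain}

Let $D,K\ge2$. For $\vp=[p_0;\ldots;p_K]\in V^{K+1}$ and $z\in\{0,1\}^K$, write $p_z:=p_0+\sum_iz_ip_i$. This section is about the cone
$$
\cC:=\big\{\vp:\ p_z\ge0\text{ on }\cX\text{ for all }z\in\{0,1\}^K\big\}
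=\Big\{\vp:\ \sum_{i=1}^Kp_i^-\le p_0\text{ on }\cX\Big\}.
$$

\subsection{Abstract formulation of the main result}

Given a unit vector $x^*$, identify its orthogonal complement with $\bR^{D-1}$. The unit sphere without $-x^*$ is parametrized by $x(u):=((1-|u|^2)x^*+2u)/(1+|u|^2)$. Every $p\in V$ can be written uniquely as $p(x)=\frac a2(1+\langle x^*,x\rangle)+\langle v,x\rangle+\frac{a'}2(1-\langle x^*,x\rangle)$ with $v\perp x^*$, and then
\begin{equation}\label{Stereo}
(1+|u|^2)\,p(x(u))=a+2\langle v,u\rangle+a'|u|^2.
\end{equation}

A \emph{pattern} consists of a number $\rho\in[1,K]$, a set $S\subseteq[1:K]$, and points $a_i$, $i\in S$, in the unit ball of $\bR^{D-1}$ whose mutual distances are at least $1/\rho$. Put $A:=16\rho^2$ and define symmetric $D\times D$ matrices $P(z)$ by
\begin{equation}\label{Pencil}
[\delta;u]^\top P(z)[\delta;u]=\delta^2+|u|^2+\sum_{i\in S}z_i\big(A|u-\delta a_i|^2-\delta^2-|u|^2\big).
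\end{equation}
These matrices are positive semidefinite. To see this, take $\delta=1$. If the $i$th parenthesis is negative, then $4\rho|u-a_i|<(1+|u|^2)^{1/2}\le\sqrt2+|u-a_i|$, and so $|u-a_i|<1/(2\rho)$. Thus at most one parenthesis is negative, and it is at least $-1-|u|^2$.

For $\gamma,\delta>0$, the identity \eqref{Stereo} provides a unique tuple $\vp$ such that
$$
(1+|u|^2)\,p_z(x(u))=\gamma\,[\delta;u]^\top P(z)[\delta;u]\qquad\text{for all }z\text{ and }u.
$$
It is called the \emph{test tuple} of the pattern at $x^*$ and at scale $\delta$. Each $p_z$ is nonnegative on the sphere, hence on $\cX$, so $\vp\in\cC$. A subset of $\cC$ is called \emph{rich} if there is $\gamma>0$ such that, for every $x^*$ and every pattern, the subset contains the test tuple at all small enough scales. The cone $\cC$ itself is rich.

\begin{thm}\label{ThmAbs}
Suppose that a rich subset of $\cC$ has a lift of size $k$.
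\begin{enumerate}
\item[(i)] If the lift is second-order, then $k+1\ge(3/2)^{K-1}/(3K^2)$.
\item[(ii)] If $D\ge4$ and $K$ is large enough in terms of $D$, then $\log k\ge c'_D(K/\log^2K)^{1/2-1/(D-1)}$, where $c'_D>0$ depends only on $D$.
\end{enumerate}
\end{thm}

Both parts start from the same factorization. Take the lift $(\pi,L)$ of Lemma \ref{LemDual}. For each $z$ and each unit vector $x$, the function $\vp\mapsto p_z(x)$ is nonnegative on the rich set, so it is represented by some $B(z,x)\succeq0$. One can choose $B(z,x)^{1/2}$ semialgebraic in $x$. Since there are finitely many $z$, some $x^*$ has a neighborhood on which all these maps are analytic. Fix this $x^*$ and set
$$
H(z,u):=\big((1+|u|^2)/\gamma\big)^{1/2}B(z,x(u))^{1/2}.
$$
For each pattern and each small enough $\delta>0$, evaluating $L$ at a feasible preimage of the test tuple gives a matrix $L_\delta\succeq0$ with
\begin{equation}\label{Fact}
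[\delta;u]^\top P(z)[\delta;u]=\langle L_\delta,H(z,u)^2\rangle\qquad\text{for all }z\text{ and }u.
\end{equation}
The matrices $H(z,u)$ have order at most $k+1$, are analytic near $u=0$, and depend neither on the pattern nor on $\delta$.

\subsection{The case of second-order lifts}

The following bound is due to Kaibel and Weltge \cite{KW}. If $\mathcal A$ and $\mathcal B$ are families of subsets of an $r$-element set, and if $|S\cap Z|\ne1$ for all $(S,Z)\in\mathcal A\times\mathcal B$, then $\mathcal A\times\mathcal B$ contains at most $2^r$ disjoint pairs. It is combined with the fact, also exploited in \cite{Faw19}, that two nonzero positive semidefinite $2\times2$ matrices are orthogonal exactly when the kernel of one and the range of the other are the same line.

\begin{proof}[Proof of Theorem \ref{ThmAbs}(i)]
Pad the blocks of order one with zeros, so that there are at most $k+1$ blocks, all of order two. Identify $z$ with its support $Z$, and let $B_\beta(Z,\tau)$ be the $\beta$th block of $H(z,\tau e_1)^2$.

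There is an interval $(0,\tau_0)$ on which, for every $\beta$ and $Z$, the range of $B_\beta(Z,\tau)$ is either constant or a line depending injectively on $\tau$. Indeed, the trace and the determinant are analytic near $0$, so the rank is constant for small $\tau>0$. If the rank is one, the projector onto the range is $B_\beta/\tr B_\beta$. The derivative of each of its entries is a quotient of functions analytic near $0$. Each entry is therefore constant or strictly monotone for small $\tau>0$.

For each $S\subseteq[1:K]$, use the pattern with $\rho=K$ and $a_i=(i/K)e_1$. Fix one $\delta<\tau_0$ that is small enough for all these patterns, and let $L_\beta(S)$ be the blocks of $L_\delta$. By \eqref{Pencil} and \eqref{Fact}, the nonnegative numbers
$$
\lambda_\beta(S,Z,i):=\langle L_\beta(S),B_\beta(Z,\delta i/K)\rangle
$$
have a positive sum over $\beta$ when $S\cap Z=\emptyset$, and they all vanish when $S\cap Z=\{i\}$. By the choice of $\tau_0$, the function $\lambda_\beta(S,Z,\cdot)$ vanishes either identically or at most once. Hence each of the $3^K$ disjoint pairs belongs to one of the at most $(k+1)K$ sets
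$$
\mathcal D_{\beta,i_0}:=\{(S,Z):\ S\cap Z=\emptyset,\ \lambda_\beta(S,Z,i)>0\text{ for all }i\ne i_0\}.
$$

Fix $\beta$ and $i_0$. Among the finitely many lines that occur as kernels or ranges of the matrices above, select each one independently with probability $1/K$. Let $\mathcal A$ consist of those $S$ for which $\ker L_\beta(S)$ is $\{0\}$ or a selected line. Let $\mathcal B$ consist of those $Z$ for which, for every $i\ne i_0$, the range of $B_\beta(Z,\delta i/K)$ is $\bR^2$ or an unselected line.

If $(S,Z)\in\mathcal A\times\mathcal B$ and $i\ne i_0$, then $\lambda_\beta(S,Z,i)>0$, and so $S\cap Z\ne\{i\}$. In a disjoint pair, $i_0$ lies in $S$ only, in $Z$ only, or in neither. Applying the Kaibel--Weltge bound on $[1:K]\setminus\{i_0\}$ in each case shows that $\mathcal A\times\mathcal B$ contains at most $3\cdot2^{K-1}$ disjoint pairs.

On the other hand, a given pair of $\mathcal D_{\beta,i_0}$ belongs to $\mathcal A\times\mathcal B$ provided that at most one specified line is selected and at most $K-1$ other specified lines are not. This has probability at least $K^{-1}(1-1/K)^{K-1}\ge1/(3K)$. Taking expectations gives $|\mathcal D_{\beta,i_0}|\le9K2^{K-1}$. Therefore $3^K\le9(k+1)K^22^{K-1}$, which is the claim.
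\end{proof}

\subsection{The key lemmas for general lifts}

Fix $J\in[2:K]$ and set $\rho:=J^{1/(D-1)}$. By comparison of volumes, a maximal $(1/\rho)$-separated subset of the unit ball of $\bR^{D-1}$ has at least $J$ points. Choose $J$ of them, say $a_1,\ldots,a_J$. From now on, $P(\zeta)$, $\zeta\in\{0,1\}^J$, denotes the matrix \eqref{Pencil} for these points. It satisfies
\begin{equation}\label{Props}
P(0)=I,\qquad P(e_j)[1;a_j]=0,\qquad\|P(\zeta)\|\le2A\|\zeta\|_1\quad\text{for }\zeta\ne0.
\end{equation}
An injection $\iota:[1:J]\to[1:K]$ defines a pattern by attaching $a_j$ to the index $\iota(j)$. The matrices of this pattern are $P(z_\iota)$, where $z_\iota:=(z_{\iota(j)})_j$.

Three lemmas are needed. The first one removes the continuous variable $u$ from \eqref{Fact}.

\begin{lem}\label{LemBlow}
Under the assumption of Theorem \ref{ThmAbs}, there is a space $\cU$ of functions on $\{0,1\}^K$, with $\dim\cU\le D(k+1)^2$, having the following property. For every injection $\iota$, there is a matrix-valued function $C$ with entries in $\cU$ such that $P(z_\iota)=C(z)^\top C(z)$ for all $z$.
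\end{lem}

The second one says that no factor of $P$ is close to a polynomial of low degree. This is where the dimension enters. There are $J=\rho^{D-1}$ caps, whereas $A$ is of order $\rho^2$, and the ratio $J/A$ is unbounded exactly when $D\ge4$.

\begin{lem}\label{LemDeg}
Suppose that $T(\zeta)^\top T(\zeta)=P(\zeta)$ and $\|T(\zeta)-\widetilde T(\zeta)\|\le1/(4D)$ for all $\zeta\in\{0,1\}^J$, where the entries of $\widetilde T$ are polynomials of degree at most $t$. Then
$$
t\ge\frac{J^{1/2-1/(D-1)}}{64D^3}.
$$
\end{lem}

The third one produces factors that are close to polynomials of low degree. It belongs to the circle of ideas of \cite{OAI,KL,BI} and is proved in the appendix.

\begin{lem}\label{LemSmooth}
Let $J\ge2$ and $s:=\lceil24\log_2^2(J+1)\rceil$. For $b\in\{\pm1\}^{J\times s}$, let $Q(b)$ be a positive semidefinite matrix of order $q$ with trace at most $q$. Then there are indices $i_1,\ldots,i_J\in[1:s]$ and matrices $R_S$, $S\subseteq[1:J]$, such that $R(\sigma):=\sum_S\sigma^SR_S$ satisfies
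$$
R(\sigma)^\top R(\sigma)=\bE\big[Q(b)\,\big|\,b_{j,i_j}=\sigma_j\text{ for all }j\big]\qquad\text{for all }\sigma\in\{\pm1\}^J,
$$
and such that $\sum_{|S|>t}\|R_S\|_F^2\le3q^22^{-t}$ for every integer $t\ge0$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{LemBlow}]
Take a closed ball around $u=0$ in a neighborhood of which $H$ is analytic. Let $\Phi$ be the span of the entries of $H$, viewed as functions of $(z,u)$ with $u$ in this ball. Let $\cU$ be spanned by the functions $\varphi(\cdot,0)$ and $\partial_{u_i}\varphi(\cdot,0)$, for $\varphi\in\Phi$ and $i\in[1:D-1]$. Then $\dim\cU\le D(k+1)^2$.

Fix $\iota$, and list the entries of $L_\delta^{1/2}H(z,u)$ in a vector $h_\delta(z,u)$. Its coordinates lie in $\Phi$, and \eqref{Fact} reads
$$
|h_\delta(z,u)|^2=[\delta;u]^\top P(z_\iota)[\delta;u].
$$
These coordinates are thus uniformly bounded as $\delta\to0$. All norms on the finite-dimensional space $\Phi$ are equivalent, so their second derivatives in $u$ are uniformly bounded too. Let $C_\delta(z)$ be the matrix with columns $h_\delta(z,0)/\delta$ and $\partial_{u_i}h_\delta(z,0)$, $i\in[1:D-1]$. Its entries lie in $\cU$. For each fixed $u\in\bR^{D-1}$, Taylor's formula gives $C_\delta(z)[1;u]=h_\delta(z,\delta u)/\delta+O(\delta)$, and hence
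$$
|C_\delta(z)[1;u]|^2\longrightarrow[1;u]^\top P(z_\iota)[1;u]\qquad\text{as }\delta\to0.
$$
The vectors $[1;u]$ span $\bR^D$, so the $C_\delta$ are bounded. Any limit point $C$ has the required properties.
\end{proof}

The next proof adapts the symmetrization argument of Nisan and Szegedy \cite{NS}.

\begin{proof}[Proof of Lemma \ref{LemDeg}]
By \eqref{Props}, the $D\times D$ matrix
$$
G(\zeta):=T(0)^\top\big(T(\zeta)-T(0)\big)=T(0)^\top T(\zeta)-I
$$
satisfies $G(e_j)[1;a_j]=-[1;a_j]$. Each $G(e_j)$ therefore has an entry of modulus at least $1/D$. The position and the sign of this entry are the same for all $j$ in some set $E$ with $|E|\ge J/(2D^2)$. Let $g(\zeta)$ be the entry of $T(0)^\top(\widetilde T(\zeta)-\widetilde T(0))$ in that position, multiplied by that sign. It is a polynomial of degree at most $t$, and it differs from the corresponding signed entry of $G$ by at most $1/(2D)$. Consequently,
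$$
g(0)=0,\qquad g(e_j)\ge\frac1{2D}\ \text{ for }j\in E,\qquad|g(\zeta)|\le2\sqrt{A\|\zeta\|_1}.
$$
For $\zeta\ne0$, the last bound follows from $|g(\zeta)|\le\sqrt{2A\|\zeta\|_1}+2$ and $A\ge16$.

Let $h(\tau)$ be the expectation of $g(\zeta)$ when the $\zeta_j$, $j\in E$, are independent Bernoulli variables of mean $\tau$ and the other $\zeta_j$ vanish. Then $h$ is a polynomial of degree at most $t$ with
$$
h(0)=0,\qquad h'(0)=\sum_{j\in E}g(e_j)\ge\frac J{4D^3},\qquad|h(\tau)|\le2\sqrt{AJ\tau}\quad\text{on }[0,1],
$$
where the last estimate uses Jensen's inequality. The polynomial $\xi\mapsto h(\xi^2)/\xi$ has degree less than $2t$, is bounded by $2\sqrt{AJ}$ on $[-1,1]$, and has derivative $h'(0)$ at the origin. Bernstein's inequality gives $h'(0)\le4t\sqrt{AJ}$. Since $\sqrt A=4J^{1/(D-1)}$, the result follows.
\end{proof}

\subsection{The case of general lifts}

The three lemmas are assembled by means of pointers and random signs, as in the pattern matrix method \cite{She,LRS}.

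\begin{proof}[Proof of Theorem \ref{ThmAbs}(ii)]
Let $J$ be the largest integer with $2Js\le K$, where $s$ is as in Lemma \ref{LemSmooth}. Then $J$ is of order $K/\log^2K$. For $b\in\{\pm1\}^{J\times s}$, let $z(b)\in\{0,1\}^K$ list the $2Js$ numbers $(1\pm b_{j,i})/2$, followed by zeros. The functions $b\mapsto\varphi(z(b))$, $\varphi\in\cU$, form a space of dimension $q\le D(k+1)^2$. Choose $q$ points $b^{(r)}$ that maximize the modulus of the evaluation determinant of this space. By Cramer's rule, the associated Lagrange basis $\varphi_1,\ldots,\varphi_q$ satisfies $|\varphi_r|\le1$. Apply Lemma \ref{LemSmooth} to $Q(b):=[\varphi_r(b)\varphi_{r'}(b)]_{r,r'}$ to obtain $i_1,\ldots,i_J$ and $R$.

For each $\omega\in\{\pm1\}^J$, the numbers $(1-\omega_jb_{j,i_j})/2$ occupy $J$ fixed coordinates of $z(b)$. Lemma \ref{LemBlow} thus provides matrices $C^\omega(b)=\sum_r\varphi_r(b)C_r^\omega$ such that
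$$
C^\omega(b)^\top C^\omega(b)=P\Big(\big((1-\omega_jb_{j,i_j})/2\big)_j\Big).
$$
Since $C_r^\omega=C^\omega(b^{(r)})$, one has $\|C_r^\omega\|^2\le2AJ$ by \eqref{Props}. Given $\zeta\in\{0,1\}^J$, set $\sigma_j:=1-2\zeta_j$ and average the last identity over those $b$ with $b_{j,i_j}=\omega_j\sigma_j$ for all $j$. Writing $\omega\sigma$ for the entrywise product, this gives
$$
P(\zeta)=T^\omega(\zeta)^\top T^\omega(\zeta),\qquad T^\omega(\zeta):=\sum_{r=1}^q\big(R(\omega\sigma)e_r\big)\otimes C_r^\omega.
$$
Let $T(\zeta)$ be the vertical stack of the matrices $2^{-J/2}T^\omega(\zeta)$, so that $T(\zeta)^\top T(\zeta)=P(\zeta)$. Define $\widetilde T$ in the same way after deleting from $R$ the terms with $|S|>t$. Its entries have degree at most $t$ in $\zeta$. By the Cauchy--Schwarz inequality and Parseval's identity, for every $\zeta$,
$$
\|T(\zeta)-\widetilde T(\zeta)\|^2\le2AJq\ \bE_\omega\Big\|\sum_{|S|>t}\omega^S\sigma^SR_S\Big\|_F^2=2AJq\sum_{|S|>t}\|R_S\|_F^2\le6AJq^32^{-t}.
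$$
Lemma \ref{LemDeg} therefore applies with $t=\lceil\log_2(96D^2AJq^3)\rceil$, and it yields
$$
\frac{J^{1/2-1/(D-1)}}{64D^3}\le1+\log_2(96D^5AJ)+6\log_2(k+1).
$$
For $D\ge4$, the left-hand side is a positive power of $J$, while $A\le16J$. The claim follows for large $K$.
\end{proof}

\section{Instantiation of the Lower Bounds}\label{SecInst}

\subsection{The prediction problem}

The idea is to choose data that determine the affine approximants of $N-2$ components. The last component can then reach a certain value at $x^{(0)}$ exactly when an associated tuple lies in $\cC$.

\begin{prop}\label{PropRed}
Assume $D\ge2$ and (H), and set $K:=N-2$. If there is an exact program of size $k$, then some rich subset of $\cC$ has a lift of size less than $k+4DN$. This lift is second-order if the program is.
\end{prop}

\begin{proof}
Let $\cP$ be the set of those $\vp\in V^{K+1}$ for which, with $i$ ranging over $[1:K]$,
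$$
p_0\ge0,\quad p_i\ge-\frac\eps K,\quad p_0+\sum_ip_i\le\frac12\quad\text{on }\cX,
\qquad\quad p_0\ge2\eps,\quad p_i\ge0\quad\text{on }\tfrac12\cX.
$$
It has a second-order lift of size $2D(2N-1)$.

\emph{The set $\cC\cap\cP$ is rich.} Take $\gamma=10\eps$. A test tuple has $p_0\ge0$ and $p_i=0$ for $i\notin S$. As $\delta\to0$, the function $p_0$ tends to $5\eps(1-\langle x^*,\cdot\rangle)$, and each $p_i$, $i\in S$, tends to $A-1$ times this limit. The limits satisfy all the remaining constraints strictly. In particular, their sum is at most $10\eps KA\le160\eps K^3<1/2$. Hence the test tuple lies in $\cP$ for small $\delta$.

\emph{Construction of the data.} Number the samples so that $x^{(1)},\ldots,x^{(K)}$ are interior points of the convex hull. Set $\nu(0):=N$, $\nu(m):=m$ for $m\in[1:K]$, and $\nu(m):=N-1$ for $m>K$. Given $\vp$, define
$$
\vg:=\Big[p_1;\ldots;p_K;\ p_0-2\eps;\ 1-p_0-\sum_ip_i\Big],\qquad y^{(m)}:=\vg(x^{(m)})+2\eps\,e_{\nu(m)}.
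$$
Let $y(\vp)$ have rows $y^{(1)},\ldots,y^{(M)}$, and let $t(\vp):=y_N^{(0)}$. Both are affine in $\vp$.

Now let $\vp\in\cP$. The components of $\vg$ sum to $1-2\eps$ and are nonnegative on $\frac12\cX$, so the $y^{(m)}$ are probability vectors. For $\theta\in\{0,\eps\}$, the tuple $\vg-\theta e_N$ satisfies the first two conditions in \eqref{Global}. Its last component is nonnegative on $\cX$, so the third condition amounts to
\begin{equation}\label{Room}
\sum_ip_i^-\le\min\{p_0,2\eps\}+\theta\qquad\text{on }\cX.
\end{equation}
The left-hand side is at most $\eps$. For $\theta=\eps$, therefore, \eqref{Room} holds, and so does \eqref{Band} for $m\ge1$. Lemma \ref{LemFinite} shows that $y(\vp)\in\Lambda(\cK)$.

\emph{For $\vp\in\cP$, one has ${\rm top}(y(\vp))\ge t(\vp)$ if and only if $\vp\in\cC$.} If $\vp\in\cC$, then \eqref{Room} holds with $\theta=0$. Lemma \ref{LemFinite}, applied to all the points including $x^{(0)}$, gives the inequality.

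Conversely, assume the inequality. The supremum defining ${\rm top}$ is attained because $\cG$ is compact, so Lemma \ref{LemFinite} provides a tuple $\widetilde\vg$ for a maximizer. Let $n\in[1:K]\cup\{N\}$. By \eqref{Band}, the affine function $\widetilde g_n-g_n$ is nonpositive at every $x^{(m)}$ with $m>K$. These points include the extreme points of the convex hull, so the function is nonpositive on the hull. It is also nonnegative at an interior point, namely at $x^{(n)}$ if $n\le K$ and at $x^{(0)}$ if $n=N$. It must vanish identically. The last condition in \eqref{Global} for $\widetilde\vg$ now gives $\sum_ip_i^++g_N\le1$. This says that $\sum_ip_i^-\le p_0$, i.e., that $\vp\in\cC$.

\emph{Conclusion.} By \eqref{Exact}, $\cC\cap\cP$ is the set of those $\vp\in\cP$ for which the affine function $\ell(\cdot,y(\vp))-t(\vp)$ is nonnegative on $\{w:L(w)\succeq0\}$. This function depends affinely on $\vp$. Lemma \ref{LemDual} thus gives a lift of size at most $k+1+2D(2N-1)<k+4DN$.
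\end{proof}

\begin{proof}[Proof of Theorems \ref{ThmSOC} and \ref{ThmSDP}]
The upper bounds are in Proposition \ref{PropUpper}. For an exact second-order program of size $k$, Proposition \ref{PropRed} and Theorem \ref{ThmAbs}(i) give
$$
k+4DN\ge\frac{(3/2)^{N-3}}{3N^2}\ge\frac{(3/2)^N}{11N^2}.
$$
For a general exact program, Theorem \ref{ThmAbs}(ii) bounds $\log(k+4DN)$ from below. The term $4DN$ is absorbed by decreasing the constant and taking $N$ large.
\end{proof}

The same bounds hold for programs in which the data enter the constraints affinely and ${\rm top}(y)$ is an attained maximum. In that case, the condition ${\rm top}(y(\vp))\ge t(\vp)$ has a lift of size $k+1$ without recourse to duality.

\subsection{The matrix cube problem}

The matrix cube cone \cite{BN} consists of the tuples $(P_0,\ldots,P_K)$ of real symmetric $D\times D$ matrices such that $P_0+\sum_iz_iP_i\succeq0$ for all $z\in[0,1]^K$. It is the robust counterpart of one linear matrix inequality under interval uncertainty. Listing the vertices of the cube gives a lift of size $D2^K$.

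\begin{cor}\label{CorCube}
For $D=2$, the smallest second-order lift of the matrix cube cone has size $2^{\Theta(K)}$. For fixed $D\ge4$, every lift has size at least $\exp(K^{1/2-1/(D-1)-o(1)})$.
\end{cor}

\begin{proof}
By \eqref{Stereo}, a function $p\in V$ is nonnegative on $\cX$ if and only if the $D\times D$ matrix $\left[\begin{smallmatrix}a&v^\top\\v&a'I\end{smallmatrix}\right]$ is positive semidefinite. Thus $\cC$ is a linear preimage of the matrix cube cone, and Theorem \ref{ThmAbs} applies.
\end{proof}

\section{Parting Thoughts}\label{SecEnd}

For fixed $D$ and under (H), Theorem \ref{ThmSOC} settles the second-order case up to the base of the exponential, which lies between $3/2$ and $2$. The semidefinite case is less complete.

\medskip\noindent{\bf The exponent.}
Theorem \ref{ThmSDP} does not match the upper bound $2^{O(N)}$. Its exponent is $1/6$ for $D=4$ and tends to $1/2$ as $D$ grows. Is there, for each fixed $D$, an exact program of size $\exp(N^{1/2+o(1)})$?

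\medskip\noindent{\bf Two and three variables.}
Lemma \ref{LemDeg} gives nothing for $D\in\{2,3\}$, and it is left open whether exact semidefinite programs of polynomial size exist there. If they do, they are exponentially smaller than all second-order ones.

\medskip\noindent{\bf Other regimes.}
The reduction uses one interior sample for each of $N-2$ components, and it needs $\eps$ to be of order at most $N^{-3}$. It would be of interest to know whether the lower bounds survive with a bounded number of samples, or with $\eps$ of order $1/N$. Moreover, the scale $\delta$ in the proofs depends on the program, so a tradeoff between size and accuracy would require a quantitative version of \eqref{Fact}.

\section*{Appendix}

This appendix proves Lemma \ref{LemSmooth}. The underlying principle is that a positive semidefinite function on the cube acquires, after some averaging, a rectangular factor with little weight in high degrees. It comes from the recent work on semidefinite lifts, see \cite{BI} and also \cite{OAI,KL}, and no novelty is claimed for it. A full argument is given for the version used above, which has blocks of only $O(\log^2J)$ bits.

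Set $\alpha:=1/\log_2J\in(0,1]$, $\kappa:=24/\alpha$, and $\psi(X):=\tr X^{1+\alpha}$ for $X\succeq0$.

\begin{proof}[Proof of Lemma \ref{LemSmooth}]
\emph{A trace inequality.} For $\lambda>0$, the bounds $\lambda^\alpha\ge1+\alpha\ln\lambda$ and $\ln\lambda\ge2-2/\sqrt\lambda$ give $\lambda^{1+\alpha}-1-(1+\alpha)(\lambda-1)\ge\alpha(\sqrt\lambda-1)^2$. By homogeneity and continuity,
$$
\alpha\mu^\alpha(\sqrt\lambda-\sqrt\mu)^2\le\lambda^{1+\alpha}-\mu^{1+\alpha}-(1+\alpha)\mu^\alpha(\lambda-\mu)\qquad\text{for all }\lambda,\mu\ge0.
$$
Let $X,Y\succeq0$ have orthonormal eigenbases $(v_i)$ and $(v'_j)$, with eigenvalues $(\lambda_i)$ and $(\mu_j)$. As in the proof of Klein's inequality, summing the above with the weights $\langle v_i,v'_j\rangle^2$ yields
\begin{equation}\label{Klein}
\alpha\big\|Y^{\alpha/2}(X^{1/2}-Y^{1/2})\big\|_F^2\le\psi(X)-\psi(Y)-(1+\alpha)\langle Y^\alpha,X-Y\rangle.
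\end{equation}
In particular, $\psi$ is convex.

\emph{One bit.} Given $Q_+,Q_-\succeq0$, set $Y:=(Q_++Q_-)/2$ and
$$
R_0:=\tfrac12\big(Q_+^{1/2}+Q_-^{1/2}\big),\qquad R_1:=\tfrac12\big(Q_+^{1/2}-Q_-^{1/2}\big),\qquad Q':=[R_0\ \ 2R_1]^\top[R_0\ \ 2R_1].
$$
The matrix $Q'\succeq0$ has twice the order of $Q_\pm$, and
\begin{equation}\label{Recover}
Q_\pm=[I\ \ \pm\tfrac12I]\,Q'\,[I\ \ \pm\tfrac12I]^\top.
\end{equation}
Since $R_0^2+R_1^2=Y$, the nonzero eigenvalues of $Q'$ are those of $Y+3R_1^2$, and $Y+3R_1^2\preceq4Y$. The nonnegativity of the right-hand side of \eqref{Klein} and the operator monotonicity of $\lambda\mapsto\lambda^\alpha$ give
$$
\psi(Q')-\psi(Y)\le(1+\alpha)\big\langle(Y+3R_1^2)^\alpha,3R_1^2\big\rangle\le24\|Y^{\alpha/2}R_1\|_F^2\le12\sum_\pm\big\|Y^{\alpha/2}(Q_\pm^{1/2}-Y^{1/2})\big\|_F^2.
$$
Apply \eqref{Klein} with $X=Q_\pm$. The linear terms cancel in the sum, which leaves
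\begin{equation}\label{OneBit}
\psi(Q')\le\psi(Y)+\kappa\Big(\frac{\psi(Q_+)+\psi(Q_-)}2-\psi(Y)\Big).
\end{equation}

\emph{One row.} Suppose that $Q$ is a positive semidefinite function of the rows $j,\ldots,J$ of $b$. Let $Q_i$ be its average over the first $i$ bits of row $j$, and let $h_i:=\bE\,\psi(Q_i)$. By convexity, $h_0\ge\cdots\ge h_s\ge0$. Some $i\in[1:s]$ satisfies
\begin{equation}\label{Good}
h_i+\kappa(h_{i-1}-h_i)\le(1+1/J)h_0.
\end{equation}
Otherwise, the numbers $g_i:=(1+1/J)h_0-h_i$ would obey $\kappa(g_i-g_{i-1})>g_i\ge g_{i-1}$ for all $i$. Since $(1+1/\kappa)^\kappa\ge2$ and $s\ge\kappa\log_2(J+1)$, this would lead to the contradiction
$$
g_s>(1+1/\kappa)^sg_0\ge(J+1)h_0/J\ge g_s.
$$
Let $i_j$ be an index $i$ satisfying \eqref{Good}. For each setting of the other bits, apply the one-bit construction to the two values of $Q_{i-1}$ at $b_{j,i}=\pm1$. Then average over the remaining bits of row $j$. The result is a positive semidefinite function $Q'$ of the rows $j+1,\ldots,J$. By \eqref{OneBit}, \eqref{Good}, and convexity,
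$$
\bE\,\psi(Q')\le(1+1/J)\,\bE\,\psi(Q).
$$
By \eqref{Recover}, the matrix $[I\ \ \frac{\sigma_j}2I]\,Q'\,[I\ \ \frac{\sigma_j}2I]^\top$ is the average of $Q$ over row $j$ subject to $b_{j,i_j}=\sigma_j$.

\emph{All rows.} Initially, $\bE\,\psi(Q)\le q^{1+\alpha}$. Treating the rows in turn produces a constant matrix $Q^*\succeq0$ with $\psi(Q^*)\le3q^{1+\alpha}$. Its $q\times q$ blocks are indexed by pairs of subsets of $[1:J]$, and
$$
\sum_{S,S'}2^{-|S|-|S'|}\sigma^S\sigma^{S'}Q^*_{S,S'}=\bE\big[Q(b)\,\big|\,b_{j,i_j}=\sigma_j\text{ for all }j\big].
$$
Factor $Q^*$ in the form $Q^*_{S,S'}=2^{|S|+|S'|}R_S^\top R_{S'}$. This gives the identity in the lemma. Finally, $4^r\sum_{|S|=r}\|R_S\|_F^2$ is a sum of at most $qJ^r$ diagonal entries of $Q^*$. It is bounded by the sum of as many of the largest eigenvalues. H\"older's inequality and $J^\alpha=2$ give
$$
4^r\sum_{|S|=r}\|R_S\|_F^2\le(qJ^r)^{\alpha/(1+\alpha)}\,\psi(Q^*)^{1/(1+\alpha)}\le3q^22^r.
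$$
Dividing by $4^r$ and summing over $r>t$ completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BN} A. Ben-Tal and A. Nemirovski. On tractable approximations of uncertain linear matrix inequalities affected by interval uncertainty. SIAM J. Optim. 12 (2002).

\bibitem{BCR} J. Bochnak, M. Coste, and M.-F. Roy. Real Algebraic Geometry. Springer, 1998.

\bibitem{DFPW} R. DeVore, S. Foucart, G. Petrova, and P. Wojtaszczyk. Computing a quantity of interest from observational data. Constr. Approx. 49 (2019).

\bibitem{BI} Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578, 2026.

\bibitem{Faw19} H. Fawzi. On representing the positive semidefinite cone using the second-order cone. Math. Program. 175 (2019).

\bibitem{Faw21} H. Fawzi. The set of separable states has no finite semidefinite representation except in dimension $3\times2$. Comm. Math. Phys. 386 (2021).

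\bibitem{FP} H. Fawzi and P. A. Parrilo. Exponential lower bounds on fixed-size psd rank and semidefinite extension complexity. arXiv:1311.2571, 2013.

\bibitem{Fou21} S. Foucart. Instances of computational optimal recovery: refined approximability models. J. Complexity 62 (2021).

\bibitem{Fou24} S. Foucart. Optimal prediction of multivalued functions from point samples. arXiv:2412.09894, 2024.

\bibitem{GPT} J. Gouveia, P. A. Parrilo, and R. R. Thomas. Lifts of convex sets and cone factorizations. Math. Oper. Res. 38 (2013).

\bibitem{KW} V. Kaibel and S. Weltge. A short proof that the extension complexity of the correlation polytope grows exponentially. Discrete Comput. Geom. 53 (2015).

\bibitem{KL} P. K. Kothari and A. D. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300, 2026.

\bibitem{LRS} J. R. Lee, P. Raghavendra, and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. Proc. 47th ACM Symposium on Theory of Computing, 2015.

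\bibitem{NS} N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. Comput. Complexity 4 (1994).

\bibitem{OAI} OpenAI. Exponential PSD rank of positively shifted matching matrices. Preprint, github.com/openai/math, 2026.

\bibitem{Sch} C. Scheiderer. Spectrahedral shadows. SIAM J. Appl. Algebra Geom. 2 (2018).

\bibitem{She} A. A. Sherstov. The pattern matrix method. SIAM J. Comput. 40 (2011).

\end{thebibliography}

\end{document}
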